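# Resolving the peaks of a frequency response: a power-law lower bound for sampled $H_\infty$-control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The frequency-sampled $H_\infty$-method of Apkarian and Noll builds its optimization grid by a rule that leaves no peak of height greater than $\vartheta$ between consecutive nodes. We ask how many nodes any rule with this guarantee must use. For stable systems of order $n$ and norm at most one, we show that $O(n\vartheta^{-1/2})$ nodes suffice, and so do $O(n^2\log^2(8/\vartheta))$. Our main result is that the advantages of these two bounds cannot be combined. For every $\eta\in(0,1)$ there are $c,\alpha>0$ such that, for large $n$ and small $\vartheta$, some system needs $cn\min\{n^{1-\eta},\vartheta^{-\alpha}\}$ nodes. Thus the worst-case number of nodes per state grows at least like a power of $1/\vartheta$, and the exponent $2$ is optimal among bounds polylogarithmic in $1/\vartheta$. The examples have all poles at $-1$, and their number of inputs and outputs necessarily grows. They come from a renormalization argument for the largest eigenvalue of a quadratic matrix polynomial.

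## Introduction

In the approach of Apkarian and Noll [1] to structured control of infinite-dimensional systems, the gain of a closed-loop transfer matrix $T$,

$$\phi(\omega)=\overline\sigma(T(j\omega)),$$

is sampled on a finite grid $\Omega_{\rm opt}$, and the largest sample is minimized over the controller parameters. Given a tolerance $\vartheta>0$ and a local bound $L[\cdot,\cdot]$ on $|\phi'|$, consecutive nodes are chosen so that

$$L[\omega_i,\omega_{i+1}]\,(\omega_{i+1}-\omega_i)<|\phi(\omega_{i+1})-\phi(\omega_i)|+2\vartheta, \tag{1}$$

see [1, Lemma 3 and Remark 13]. Such a grid detects every primary or secondary peak of height more than $\vartheta$. Secondary peaks matter because they may become active when the controller changes.

Rule (1) can be wasteful: it spends at least a constant times $\vartheta^{-1/2}$ nodes on a first-order lag, which has no interior peak. Since the gain of a system of order $n$ crosses each level only $O(n)$ times, one may hope for a better rule that needs a few nodes per state, perhaps with a logarithmic dependence on $\vartheta$. This raises two questions.

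(a) How few nodes suffice for the guarantee given by (1), if they may be placed with full knowledge of $T$?

(b) Are there systems that force every rule to use many more nodes than states, at a tolerance that is not exponentially small?

Let $N(n,\vartheta)$ be the worst-case number of nodes needed for stable systems of order at most $n$ and norm at most one, with any number of inputs and outputs. We prove that for every $\eta\in(0,1)$ there are $c,\alpha>0$ such that

$$cn\min\{n^{1-\eta},\vartheta^{-\alpha}\}\ \le\ N(n,\vartheta)\ \le\ \min\{8n^2\log_2^2(8/\vartheta),\ 12n\vartheta^{-1/2}\} \tag{2}$$

for $n\ge1/c$ and $0<\vartheta\le c$. The lower bound is the main result. It shows that a system of order $n$ can have $cn^{2-\eta}$ peaks whose heights are all at least an inverse polynomial in $n$. The same construction allows the gain to be prescribed independently at $cn^{2-\eta}$ frequencies, within intervals of inverse polynomial length.

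The difficulty in (b) is the height of the peaks. Constructions with widely separated scales can produce many critical points, but the oscillations between them are too small to be seen at a moderate tolerance. We use such a construction only once, in a fixed dimension $q$, to obtain about a constant times $q^2$ points where the largest eigenvalue is flat and can be adjusted independently. A fixed-point argument then inserts a smaller copy of the whole pattern at each of these points. After $D$ generations the dimension, the number of peaks and the inverse of their height are all exponential in $D$, and hence polynomially related.

Certificates of the type (1) are also used in [2, 3], and secondary peaks already enter the non-smooth method of [4]. The level-crossing count is due to Boyd, Balakrishnan and Kabamba [5]. It bounds the total variation of $\phi$ and gives $N(n,\vartheta)=O(n/\vartheta)$. Regularity at peaks is studied in [6, 7] and exploited in [8]. Bamieh [9] shows that peaks need not correspond to lightly damped modes. The lower bounds in [10] concern estimation of the norm from noisy data. We know of no published lower bound for $N(n,\vartheta)/n$ that grows like a power of $1/\vartheta$.

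Several of our tools are classical. Algebraic counting was applied to singular value functions by Burke, Lewis and Overton [11]. The length and curvature estimates in section 2 are in the spirit of Spijker's lemma [12, 13], and compression to a subspace is standard in eigenvalue optimization [14]. Section 4 combines the reduction process of analytic perturbation theory [15] with a fixed-point scheme of Lyapunov–Perron type.

Section 1 isolates the guarantee behind (1), and section 2 proves the upper bounds. The basic pattern is built in section 3 and iterated in section 4. The lower bounds follow in section 5.

## Notation

A *system* is a real rational proper stable transfer matrix, and its order is its McMillan degree. Matrix norms are spectral norms, except for the Frobenius norm $\|\cdot\|_F$. For a holomorphic matrix function we put $f^\#(x)=f(\bar x)^*$, and we call $f$ Hermitian if $f^\#=f$. We use Rellich's theorem [15, Ch. II, §6]: near a real point, a Hermitian holomorphic matrix function is diagonalized by a holomorphic matrix function that is unitary on the real axis.

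## 1. What the sampling rule certifies

**Definition 1.** A *$\vartheta$-peak* of $\phi$ is a triple $0\le\omega^-<\omega^0<\omega^+<\infty$ with

$$\phi(\omega^0)>\max\{\phi(\omega^-),\phi(\omega^+)\}+\vartheta .$$

Its *base* is the open interval $(\omega^-,\omega^+)$. A finite set of frequencies is *$\vartheta$-resolving* if it meets the base of every $\vartheta$-peak. We write $N(T,\vartheta)$ for the least size of such a set, and $N(n,\vartheta)$ for the supremum of $N(T,\vartheta)$ over all systems of order at most $n$ with $\|T\|_\infty\le1$.

**Lemma 1.** *Suppose $|\phi'|\le L[\omega_i,\omega_{i+1}]$ almost everywhere on $[\omega_i,\omega_{i+1}]$, and (1) holds. Then this interval contains no $\vartheta$-peak.*

*Proof.* Otherwise the positive and negative variations $V_+,V_-$ of $\phi$ on the interval both exceed $\vartheta$. The left side of (1) is at least

$$V_++V_-=|\phi(\omega_{i+1})-\phi(\omega_i)|+2\min\{V_+,V_-\},$$

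which contradicts (1). $\square$

A lower bound for resolving grids therefore applies to (1). It also applies to any refinement that keeps this guarantee, whether it uses higher derivatives or exact knowledge of $T$.

**Example 1.** For $T(s)=1/(s+1)$ the gain is decreasing, so $N(T,\vartheta)=0$. However, $\phi''\le-1/4$ on $[0,\frac12]$. If a cell meets $[0,\frac12]$ in an interval of length $\ell$, then (1) gives $\ell^2/8\le\int(L-|\phi'|)<2\vartheta$, where the integral is over the cell. So rule (1) needs at least $\frac18\vartheta^{-1/2}$ cells.

## 2. Upper bounds

**Theorem 1.** *Let $T$ be an $m\times p$ system of order at most $n$, where $n\ge1$, with $\|T\|_\infty\le1$. For $0<\vartheta\le1$,*

$$N(T,\vartheta)\le\min\{4n(m+p),\ \ 8n^2\log_2^2(8/\vartheta),\ \ 12n\vartheta^{-1/2}\}.$$

*Proof.* 1) Write $T(s)=T(\infty)+C(sI-A)^{-1}B$ with $A$ Hurwitz of size $n$. Then $\phi(\omega)=\lambda_{\max}(H(\omega))$, where

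$$H(\omega)=\begin{bmatrix}0&T(j\omega)\\T(j\omega)^*&0\end{bmatrix}.$$

Let $H_{\mathscr V}$ be the compression of $H$ to a fixed nonzero subspace $\mathscr V$, and put $\psi=\lambda_{\max}(H_{\mathscr V})$. We claim that some set of at most $4n\dim\mathscr V$ frequencies meets the base of every $0$-peak of $\psi$.

As a function of $\omega$, the matrix $H_{\mathscr V}$ has a realization with state matrix $\widehat A=\operatorname{diag}(-jA,jA^T)$, which has no real eigenvalue. Hence

$$F(\omega,y)=\det(\omega I-\widehat A)\det(yI-H_{\mathscr V}(\omega))$$

is a polynomial of degree at most $2n$ in $\omega$ and $\dim\mathscr V$ in $y$. Let $F_0$ be the product of its distinct irreducible factors that depend on $\omega$. Then $F_0$ and $\partial_\omega F_0$ are coprime. By Bézout's theorem for bidegrees, they have at most $4n\dim\mathscr V$ common zeros.

Given a $0$-peak, let $\omega^*$ maximize $\psi$ on its base. A root of a factor of $F$ depending only on $y$ is an eigenvalue at every frequency, so it is at most $\psi(\omega^-)<\psi(\omega^*)$. An analytic eigenvalue branch through $(\omega^*,\psi(\omega^*))$ therefore lies locally on $F_0=0$. This branch has a local maximum at $\omega^*$, so $\partial_\omega F_0$ also vanishes there. This proves the claim. Taking $\mathscr V=\mathbb C^{m+p}$ gives the first bound.

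2) Let $\mathscr U=\operatorname{range}C\oplus\operatorname{range}B^T$, so that $\dim\mathscr U\le2n$. If $\mathscr U$ is the whole space, the second bound follows from the first. Otherwise split $H$ into blocks along $\mathscr U\oplus\mathscr U^\perp$. Only $H_{11}$ depends on $\omega$. Put $y_0=\lambda_{\max}(H_{22})$ and $\Delta=y_0I-H_{22}$. The spectrum of $\Delta$ lies in $[0,2]$.

Let $\ell=\lceil\log_2(2/\vartheta)\rceil$, and cover $[0,2]$ by $[0,\vartheta]$ and the intervals $(2^{k-1}\vartheta,2^k\vartheta]$, $1\le k\le\ell$. Let $\mathscr V$ be spanned by $\mathscr U$, by one eigenvector of $H_{22}$ for $y_0$, and by all vectors $f(\Delta)H_{21}u$, where $u\in\mathscr U$ and $f$ is a polynomial of degree less than $\ell$ on each of these intervals. Then

$$\dim\mathscr V\le2n+1+2n\ell(\ell+1)\le2n\log_2^2(8/\vartheta).$$

Clearly $y_0\le\psi\le\phi$. We show that $\psi\ge\phi-\vartheta$, and for this we need only consider frequencies where $g=\phi-y_0>\vartheta$. There a unit eigenvector $e=(u,w)$ for $\phi$ satisfies $w=(g+\Delta)^{-1}H_{21}u$. On an interval of our cover with midpoint $t_0$ we have $|t-t_0|\le(g+t_0)/3$. The Taylor polynomial of $1/(g+t)$ at $t_0$ with $\ell$ terms thus has relative error at most $\delta=3^{-\ell}$. So $\mathscr V$ contains a vector $e+e'$ with $\|e'\|\le\delta$. Since $(\phi I-H)e=0$ and $\delta\le\min\{\frac13,\frac\vartheta2\}$, the Rayleigh quotient of this vector is at least

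$$\phi-2\delta^2/(1-\delta)^2\ge\phi-\vartheta .$$

Every $\vartheta$-peak of $\phi$ is now a $0$-peak of $\psi$, and part 1) gives the second bound.

3) Regard $\omega\mapsto T(j\omega)$, $\omega\ge0$, as a curve in real Euclidean space with the Frobenius norm. We may assume it is not constant. A system of norm less than one is a submatrix of a square rational inner matrix of the same order [16]. The latter is a constant unitary matrix times at most $n$ factors $I+(b(s)-1)uu^*$, where $\|u\|=1$ and $b$ is a first-order Blaschke factor [17]. Along $j\mathbb R$ each factor is unitary and traces a curve of length $2\pi$. By the product rule, symmetry in $\omega$, and scaling, our curve has length at most $\pi n$.

Its derivative is a real polynomial vector of degree at most $4n$, divided by $|\det(j\omega I-A)|^4$. Write this vector as $fV$, where $f$ is the greatest common divisor of its entries. Almost every hyperplane through the origin meets the spherical curve $V/\|V\|_F$ at most $4n$ times. By Crofton's formula, this curve has length at most $4\pi n$.

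Place nodes at the positive zeros of $f$, and at the frequencies where the sum of the two accumulated lengths first reaches each positive multiple of $2\sqrt\vartheta$. This uses at most

$$4n+\frac{5\pi n}{2\sqrt\vartheta}\le12n\vartheta^{-1/2}$$

nodes. Consider an arc of $T(j\omega)$ within one cell, of length $a$, whose unit tangent turns through a total angle $b$. Then $a+b\le2\sqrt\vartheta$, and the arc stays within distance $ab\le\vartheta$ of its chord. Since $\overline\sigma$ is convex and $\overline\sigma\le\|\cdot\|_F$, the cell contains no $\vartheta$-peak. $\square$

**Remark 1.** For fixed $m$ and $p$, a bounded number of nodes per state suffices at every tolerance. Examples answering (b) must therefore have a growing number of channels.

## 3. A matrix polynomial with many flat points

We now construct the pattern to be iterated. No estimates are needed here, because the dimension will remain fixed. The essential property is the independence in (ii).

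**Lemma 2.** *Let $r\ge3$ be odd, $q=(5r+1)/2$ and $S=r(r+1)$. There are a Hermitian $q\times q$ matrix polynomial $G$ of degree two and distinct points $x_1,\dots,x_S\in(-\frac12,\frac12)$ with the following properties.*

(i) *The eigenvalue $\lambda(x)=\lambda_{\max}(G(x))$ is simple at each $x_k$, and $\lambda'(x_k)=\lambda''(x_k)=0$.*

(ii) *Let $v(x)$ be an analytic unit eigenvector for $\lambda(x)$ near these points. As $W$ ranges over the constant Hermitian matrices, the values and first two derivatives of $v(x)^*Wv(x)$ at $x_1,\dots,x_S$ range over all of $\mathbb R^{3S}$.*

*Proof.* 1) Put $d=(3r-1)/2$. Let $\mathscr P$ be the space of real polynomials of degree at most $2d$, and let $\mathscr P_+$ be the open subset of those that have degree exactly $2d$ and are positive on $\mathbb R$. Fix $a_0<\dots<a_r$ in $(-\frac12,\frac12)$, and set

$$x_{ki}=a_k+i\sigma,\qquad p_k(x)=\prod_{i=1}^r(x_{ki}-x)^3,\qquad 0\le k\le r .$$

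Since $r$ is odd, $p_k+x^{3r}\in\mathscr P$. For $\sigma=0$,

$$p_k-p_{k-1}=(a_k-x)^{3r}-(a_{k-1}-x)^{3r}\in\mathscr P_+ .$$

Fix $\sigma>0$ so small that these differences stay in $\mathscr P_+$ and the $x_{ki}$ are distinct points of $(-\frac12,\frac12)$. They will be our $S$ points.

2) For $t>0$ put $y_k=t^{2(r-k)+1}$ for $0\le k\le r$, and $\delta_l=t^{2(r-l)+2}$ for $1\le l\le r$. Consider the linear map

$$(Q,R_1,\dots,R_r)\longmapsto\Big(Q-\sum_{l=1}^r\frac{\delta_l}{y_k+\delta_l}R_l\Big)_{k=0}^r \tag{3}$$

on $\mathscr P^{r+1}$. As $t\to0$, it tends to the invertible map with components $Q-\sum_{l>k}R_l$. Put $z(x)=(1,x,\dots,x^d)^T$. For small $t$ we can therefore solve

$$y_kz^Tz+Q-x^{3r}-\sum_{l=1}^r\frac{\delta_lR_l}{y_k+\delta_l}=p_k,\qquad0\le k\le r, \tag{4}$$

and $R_l\to p_l-p_{l-1}$ as $t\to0$. Fix $t$ such that (3) is invertible and all $R_l\in\mathscr P_+$. Factor $\delta_lR_l=\tau_l\tau_l^\#$, where $\tau_l$ has degree $d$ and all its zeros lie in the open upper half-plane.

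The map $\tau\mapsto\tau\tau^\#$, from complex polynomials of degree at most $d$ to $\mathscr P$, has surjective derivative at $\tau_l$. Indeed, $\tau_l$ and $\tau_l^\#$ are coprime, so each $f\in\mathscr P$ can be written as $a\tau_l^\#+b\tau_l$ with $\deg a,\deg b\le d$. The derivative maps $(a+b^\#)/2$ to $f$.

3) Note that $q=(d+1)+r$. Let $\mathscr X$ be the affine space of Hermitian $q\times q$ matrices

$$X=\begin{bmatrix}X_{11}&X_{21}^*\\X_{21}&-\operatorname{diag}(\delta_l)\end{bmatrix}.$$

The map $X\mapsto(Q,\tau)=(-z^TX_{11}z,\ X_{21}z)$ is onto the pairs consisting of an element of $\mathscr P$ and $r$ complex polynomials of degree at most $d$. Choose $X_0\in\mathscr X$ giving the polynomials of part 2).

Number the coordinates of $\mathbb C^q$ from $0$. Define the $d\times q$ matrix $V(x)$ by $(V(x)u)_i=u_i-xu_{i-1}$, $1\le i\le d$. Its kernel is the range of $\Pi(x)=\operatorname{diag}(z(x),I_r)$. With $e_d$ the $d$th coordinate vector, put

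$$Y=yI-X-xe_de_d^T,\qquad \mathbf Y(x,y,X,\mu)=\begin{bmatrix}Y&V^T\\V&-\mu I_d\end{bmatrix}.$$

Let $x,y$ be real and $\mu=0$. Pass to the coordinates $(u_0,u_{d+1},\dots,u_{d+r},Vu)$, a change of determinant $\pm1$, and eliminate using the identity blocks that now stand in place of $V$ and $V^T$. This is a determinant-preserving congruence from $\mathbf Y$ to

$$\Pi^TY\Pi\ \oplus\ \begin{bmatrix}0&I_d\\I_d&0\end{bmatrix}.$$

For $y=y_k$, the lower right block of $\Pi^TY\Pi$ is the positive definite matrix $\operatorname{diag}(y_k+\delta_l)$. Its Schur complement is the left side of (4), formed with $\delta_lR_l=\tau_l\tau_l^\#$. We draw two conclusions.

First, $\mathbf Y(x_{ki},y_k,X_0,0)$ has $q-1$ positive eigenvalues, $d$ negative eigenvalues and one zero eigenvalue.

Second, define $\Psi:\mathscr X\times\mathbb R\to\mathbb R^{3S}$ by

$$\Psi(X,\mu)=\big(\partial_x^h\det\mathbf Y(x_{ki},y_k,X,\mu)\big)_{k,\,i,\ h=0,1,2}.$$

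Then $\Psi(X_0,0)=0$ by (4), and $\partial_X\Psi(X_0,0)$ is surjective. Up to nonzero constant factors, this derivative is the composition of the derivatives of $X\mapsto(Q,\tau)$ and $(Q,\tau)\mapsto(Q,R)$, the isomorphism (3), and, for each $k$, the Hermite evaluation isomorphism $\mathscr P\to\mathbb R^{3r}$ at $x_{k1},\dots,x_{kr}$.

4) By the implicit function theorem, for small $\mu>0$ there is $X_\mu$ close to $X_0$ with $\Psi(X_\mu,\mu)=0$ and $\partial_X\Psi(X_\mu,\mu)$ surjective. For small $\mu$, the matrices $\mathbf Y(x_{ki},y_k,X_\mu,\mu)$ still have the inertia found above, since they are singular and the nonzero eigenvalues keep their signs. Fix such a $\mu$ and define

$$G(x)=X_\mu+xe_de_d^T-\mu^{-1}V(x)^TV(x).$$

The Schur complement of $-\mu I_d$ in $\mathbf Y$ is $yI-G(x)$. Hence $y_kI-G(x_{ki})$ is positive semidefinite of rank $q-1$, and $y_k$ is the simple largest eigenvalue of $G(x_{ki})$.

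Let $\lambda(x,X)$ be the largest eigenvalue with $X$ in place of $X_\mu$. Near $(x_{ki},X_\mu)$,

$$\det\mathbf Y(x,y_k,X,\mu)=f(x,X)\,(y_k-\lambda(x,X)),$$

where $f$ is analytic and nonzero. Thus $\Psi=0$ gives (i). Differentiating with respect to $X$ in a direction $W$ gives $-f\,v^*Wv+O((x-x_{ki})^3)$. Multiplication by $f$ acts invertibly on second-order Taylor polynomials, so surjectivity of $\partial_X\Psi$ gives (ii). $\square$

## 4. Renormalization

Fix $G$ as in Lemma 2. In this section all constants, including those in $O(\cdot)$, depend only on $G$ and its points $x_k$.

Near $x_k$, the largest eigenvalue of $G\otimes I_N$ has multiplicity $N$. A small perturbation splits it into the eigenvalues of an $N\times N$ matrix function. We need this familiar fact with estimates independent of $N$.

Let $\mathscr A_N$ be the real Banach space of bounded Hermitian holomorphic $N\times N$ matrix functions on the unit disk, with the supremum norm. For $E\in\mathscr A_{qN}$ and $x$ near $x_k$, put

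$$\mathscr L_k(E)=(v^\#\otimes I_N)\,E\,(v\otimes I_N).$$

**Lemma 3.** *There are $\rho,\delta,\Gamma>0$ with the following properties. The disks $\mathbb D_k=\{|x-x_k|<\rho\}$ are disjoint and lie in $\{|x|<\frac12\}$, and $\lambda,v$ extend to bounded holomorphic functions on them. For all $N,k$ and all $E\in\mathscr A_{qN}$ with $\|E\|\le\delta$, there is a Hermitian holomorphic $N\times N$ function $\mathscr R_k(E)$ on $\mathbb D_k$ such that*

$$\lambda_{\max}(G\otimes I_N+E)=\lambda_{\max}\big(\lambda I_N+\mathscr L_k(E)+\mathscr R_k(E)\big)\quad\text{on }\mathbb D_k\cap\mathbb R. \tag{5}$$

*Moreover $\mathscr R_k(0)=0$, and in the supremum norm on $\mathbb D_k$,*

$$\|\mathscr R_k(E)-\mathscr R_k(E')\|\le\Gamma\max\{\|E\|,\|E'\|\}\,\|E-E'\|. \tag{6}$$

*Proof.* 1) Near $x_k$ choose a holomorphic $U$, unitary on the real axis and with first column $v$, such that

$$U^\#(G-\lambda I)U=\operatorname{diag}(0,-\Sigma(x)).$$

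Choose $g>0$ with $\Sigma(x_k)\succeq4gI$ for every $k$. Then choose $\rho$ so small that the assertions about the disks hold, $U$ is bounded on $\mathbb D_k$, and $\|\Sigma(x)-\Sigma(x_k)\|\le g$ there. The matrix $A_0(x)=\operatorname{diag}(0,-\Sigma(x))\otimes I_N$ satisfies $\|(\zeta I-A_0(x))^{-1}\|\le1/g$ on $|\zeta|=g$.

For an arbitrary complex matrix $X$ with $\|X\|<g/8$, put $A=A_0(x)+X$ and

$$P=\frac1{2\pi j}\oint_{|\zeta|=g}(\zeta I-A)^{-1}d\zeta .$$

Let $\iota$ be the inclusion of the first $N$ coordinates, and let $Y=\iota^TP\iota$. The Neumann series gives $\|Y-I\|\le1/7$ and $\|AP\|\le8g/7$. With $Y^{-1/2}$ defined by the binomial series,

$$\Phi(x,X)=Y^{-1/2}\,\iota^TAP\iota\,Y^{-1/2}$$

is holomorphic in $(x,X)$ and bounded by $2g$.

2) If $x$ is real and $X$ is Hermitian, then $P$ is the orthogonal projection for the $N$ largest eigenvalues of $A$, and $P\iota Y^{-1/2}$ is an isometry onto its range. So $\Phi$ is Hermitian and has exactly these eigenvalues.

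Since $\iota^TA_0=0$, we have $\Phi(x,0)=0$ and $\partial_X\Phi(x,0)[X]=\iota^TX\iota$. Cauchy's estimates bound $\partial_X^2\Phi$ on $\|X\|\le g/16$ independently of $x$ and $N$. Now put

$$X=(U^\#\otimes I_N)E(U\otimes I_N),\qquad\mathscr R_k(E)=\Phi(x,X)-\iota^TX\iota .$$

As $\iota^TX\iota=\mathscr L_k(E)$, both (5) and (6) follow when $\delta$ is small enough. $\square$

The next result is the central step. Each generation multiplies the dimension by $q$ and the number of peaks by $S$, while their height decreases only by a fixed factor.

**Proposition 1.** *There are $\varepsilon\in(0,1)$ and $\beta>0$ with the following property. For every $D\ge1$ there are $S^D$ disjoint intervals $(x_\nu-\varepsilon^D,x_\nu+\varepsilon^D)\subset(-\frac12,\frac12)$ and real numbers $c_\nu$ such that, for every choice of $b_\nu\in[-1,1]$, some Hermitian matrix polynomial $H$ of degree two and size $2q^D$ satisfies $\|H(x)\|\le\beta$ on $[-1,1]$ and*

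$$\lambda_{\max}\big(H(x_\nu+\varepsilon^D\xi)\big)=c_\nu+\varepsilon^{5D/2}\big(b_\nu+|\xi|-\xi^2+e_\nu(\xi)\big),\qquad|e_\nu(\xi)|\le\frac{|\xi|^3}{64}, \tag{7}$$

*for all $\nu$ and $-1<\xi<1$.*

*Proof.* 1) Consider the tree of words $\nu$ in the letters $1,\dots,S$ of length $|\nu|\le D$. Attach to $\nu$ a matrix polynomial $G_\nu$ of size $N_\nu=2q^{D-|\nu|}$, namely

$$G_\nu=G\otimes I\quad\text{if }|\nu|<D,\qquad G_\nu(x)=(b_\nu-x^2)I_2+\operatorname{diag}(x,-x)\quad\text{if }|\nu|=D .$$

We seek corrections $E_\nu=W_\nu+Z_\nu\in\mathscr A_{N_\nu}$, where $W_\nu$ is constant and $Z_\nu$ vanishes to order at least three at $0$. We require $Z_\emptyset=0$ at the root and $W_\nu=0$ at the leaves. For $|\nu|<D$, write

$$F_{\nu,k}=\lambda I+\mathscr L_k(E_\nu)+\mathscr R_k(E_\nu).$$

The equations to be solved are

$$F_{\nu,k}(x_k+\varepsilon\xi)=\lambda(x_k)I+\varepsilon^{5/2}\big(G_{\nu k}(\xi)+E_{\nu k}(\xi)\big),\qquad|\xi|<1. \tag{8}$$

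The exponent $5/2$ is chosen between $2$ and $3$. In this way the quadratic polynomials to be inserted have small coefficients, and the cubic errors remain small after rescaling.

2) Let $J_k$ denote the second-order Taylor polynomial at $x_k$. By Lemma 2(ii), there are Hermitian matrices $W_{k,h}$, $h=0,1,2$, such that $J_l(v^\#W_{k,h}v)$ equals $(x-x_k)^h$ for $l=k$ and vanishes for $l\ne k$. For Hermitian $N\times N$ polynomials $P_k=\sum_{h=0}^2P_{k,h}(x-x_k)^h$, define

$$\Lambda\big((P_k)_k\big)=\sum_{k,h}W_{k,h}\otimes P_{k,h}.$$

This constant Hermitian matrix satisfies

$$J_k\mathscr L_k(\Lambda(P))=P_k,\qquad\|\Lambda(P)\|=O\big(\max_{k,h}\|P_{k,h}\|\big), \tag{9}$$

uniformly in $N$. Define a map $(W,Z)\mapsto(W^+,Z^+)$, keeping the conditions at the root and the leaves, by

$$W_\nu^+=\Lambda\Big(\Big(\varepsilon^{5/2}\Big[G_{\nu k}\Big(\frac{x-x_k}\varepsilon\Big)+W_{\nu k}\Big]-J_k\big[\mathscr L_k(Z_\nu)+\mathscr R_k(E_\nu)\big]\Big)_k\Big), \tag{10}$$

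$$Z_{\nu k}^+(\xi)=\varepsilon^{-5/2}\,(F_{\nu,k}-J_kF_{\nu,k})(x_k+\varepsilon\xi), \tag{11}$$

for $|\nu|<D$. At a fixed point, (9), (10) and $J_k\lambda=\lambda(x_k)$ give equality of the terms of degree at most two in (8). Equation (11) gives equality of the remaining terms.

3) Use the norm

$$\|(W,Z)\|_*=\max_\nu\max\{\varepsilon^{-1/4}\|W_\nu\|,\ \varepsilon^{-1/3}\|Z_\nu\|\}.$$

On its closed unit ball we have $\|E_\nu\|\le2\varepsilon^{1/4}$, so Lemma 3 applies for small $\varepsilon$.

If $f$ is bounded and holomorphic on $\mathbb D_k$ and $\varepsilon\le\rho/2$, then the coefficients of $J_kf$ are $O(\|f\|)$, and

$$\|(f-J_kf)(x_k+\varepsilon\xi)\|\le2(\varepsilon/\rho)^3\|f\|,\qquad|\xi|<1.$$

The coefficients of $\varepsilon^{5/2}G_{\nu k}((x-x_k)/\varepsilon)$ are $O(\varepsilon^{1/2})$. Also $\|\mathscr L_k(Z_\nu)\|=O(\varepsilon^{1/3})$, and $\|\mathscr R_k(E_\nu)\|=O(\varepsilon^{1/2})$ by (6). Therefore

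$$\|W_\nu^+\|=O(\varepsilon^{1/3}),\qquad\|Z_\nu^+\|=O(\varepsilon^{1/2}).$$

Next take two points of the unit ball at distance $a$, and denote differences by $\Delta$. The same estimates and (6) give

$$\|\Delta W_\nu^+\|=O\big((\varepsilon^{11/4}+\varepsilon^{1/3}+\varepsilon^{1/2})\,a\big),\qquad\|\Delta Z_\nu^+\|=O(\varepsilon^{3/4}a).$$

So the image of the unit ball has norm $O(\varepsilon^{1/12})$, and the map has Lipschitz constant $O(\varepsilon^{1/12})$. None of these estimates depends on $D$ or on the $b_\nu$. Fix $\varepsilon\le64^{-3}$ so small that the map is a contraction of the unit ball into itself, and take its fixed point.

4) Put $f_\nu=\lambda_{\max}(G_\nu+E_\nu)$ on $(-1,1)$. By (5) and (8),

$$f_\nu(x_k+\varepsilon\xi)=\lambda(x_k)+\varepsilon^{5/2}f_{\nu k}(\xi). \tag{12}$$

Since $Z_\emptyset=0$, the function at the root is the quadratic polynomial $H=G\otimes I+W_\emptyset$. On $[-1,1]$ its norm is at most $\beta=1+\max_{[-1,1]}\|G\|$. For a leaf $\nu=k_1\dots k_D$, put

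$$x_\nu=\sum_{i=1}^D\varepsilon^{i-1}x_{k_i},\qquad c_\nu=\sum_{i=1}^D\varepsilon^{5(i-1)/2}\lambda(x_{k_i}).$$

These do not depend on the $b_\nu$. The maps $\xi\mapsto x_k+\varepsilon\xi$ send $(-1,1)$ into disjoint subintervals of $(-\frac12,\frac12)$, which gives the assertion about the intervals. At a leaf, the Schwarz lemma yields $\|Z_\nu(\xi)\|\le\varepsilon^{1/3}|\xi|^3\le|\xi|^3/64$. Iterating (12) now gives (7). $\square$

## 5. Lower bounds

**Theorem 2.** *For every $\eta\in(0,1)$ there are $c,\alpha>0$ with the following property. For all integers $n\ge1/c$ and all $0<\vartheta\le c$, there is a square system $T$ of order at most $n$, with at most $n$ inputs, all poles at $-1$ and $\|T\|_\infty\le1$, whose gain has at least*

$$cn\min\{n^{1-\eta},\vartheta^{-\alpha}\} \tag{13}$$

*$2\vartheta$-peaks with pairwise disjoint bases in $(0,2)$. Consequently, (13) is a lower bound for the size of every $\vartheta$-resolving grid for $T$, and of every grid whose cells cover $[0,2]$ and satisfy (1).*

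*Proof.* 1) Choose $r$ in Lemma 2 so large that $S\ge q^{2-\eta}$. Take $\varepsilon,\beta$ from Proposition 1, and define $\alpha>0$ by $S/q=\varepsilon^{-5\alpha/2}$. Let $D$ be the largest integer with

$$8q^D\le n,\qquad\varepsilon^{5D/2}>96\beta\vartheta .$$

If $c$ is small, then $D\ge1$. By maximality,

$$(S/q)^{D+1}\ge\min\{(n/8)^{1-\eta},\ (96\beta\vartheta)^{-\alpha}\}. \tag{14}$$

2) Take $H$ from Proposition 1, with all $b_\nu=0$. For real $x$, the real symmetric quadratic matrix polynomial

$$\widehat H(x)=\begin{bmatrix}\operatorname{Re}H(x)&-\operatorname{Im}H(x)\\\operatorname{Im}H(x)&\operatorname{Re}H(x)\end{bmatrix}$$

has size $p=4q^D$ and the same eigenvalues as $H(x)$. By the matrix Fejér–Riesz theorem [18], a positive definite trigonometric matrix polynomial of degree two has a unique outer polynomial factor $P$ of degree at most two with $P(0)\succ0$. Thus

$$\frac{2\beta I+\widehat H(\cos\theta)}{3\beta}=P(e^{j\theta})^*P(e^{j\theta}).$$

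The left side is real and even in $\theta$, so uniqueness shows that $P$ has real coefficients. Put $k=\lfloor n/(8q^D)\rfloor\ge n/(16q^D)$ and

$$T(s)=P\Big(\Big(\frac{1-s}{1+s}\Big)^k\Big).$$

This system has order at most $2pk\le n$, and all its poles are at $-1$. With $\theta=2\arctan\omega$, its gain satisfies

$$\phi(\omega)^2=\frac{2\beta+\lambda_{\max}(H(\cos k\theta))}{3\beta}\in\big[\tfrac13,1\big]. \tag{15}$$

3) By (7), the value of $\lambda_{\max}(H(x_\nu+\varepsilon^D\xi))$ at $\xi=\frac12$ exceeds its values at $\xi=0$ and $\xi=\frac9{10}$ by more than $\varepsilon^{5D/2}/8$. Since $\phi\le1$, the corresponding values of $\phi$ differ by more than $\varepsilon^{5D/2}/(48\beta)>2\vartheta$.

On each of the intervals $[i\pi/k,(i+1)\pi/k]$, $0\le i<\lceil k/2\rceil$, the function $\cos k\theta$ is monotone onto $[-1,1]$. Within these intervals, $|\cos k\theta|<\frac12$ implies $0<\theta<2\pi/3$, and so $0<\omega<2$. We obtain

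$$\lceil k/2\rceil S^D\ge\frac n{32}(S/q)^D$$

$2\vartheta$-peaks with disjoint bases in $(0,2)$. By (14), this number is at least (13) for small $c$. The last assertion follows from Definition 1 and Lemma 1. $\square$

Theorems 1 and 2 together prove (2). They limit the possible improvements of rule (1) as follows.

**Corollary 1.** (i) *There are absolute constants $c,\alpha>0$ such that*

$$c\,\vartheta^{-\alpha}\le\frac{N(n,\vartheta)}n\le12\,\vartheta^{-1/2}$$

*whenever $0<\vartheta\le c$ and $n\ge\max\{1/c,\vartheta^{-2\alpha}\}$.*

(ii) *Let $a\ge0$. An estimate $N(n,\vartheta)\le C_b\,n^a\vartheta^{-b}$, uniform in $n\ge1$ and $0<\vartheta\le1$, holds for every $b>0$ if and only if $a\ge2$.*

*Proof.* For (i) take $\eta=\frac12$. In (ii), sufficiency follows from the second bound of Theorem 1. For necessity, fix $\eta$ and put $\vartheta=n^{-1/\alpha}$ in Theorem 2. Letting $n\to\infty$ gives $2-\eta\le a+b/\alpha$. Now let $b\to0$, and then $\eta\to0$. $\square$

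**Remark 2.** The examples are robust. If a transfer matrix, rational or not, differs from $T$ by at most $\vartheta/2$ for $0\le\omega\le2$, then each of the triples above is a $\vartheta$-peak of its gain. In particular, the lower bound survives rounding the entries of the coefficients of $P$ to $O(\log(n/\vartheta))$ bits.

**Remark 3.** The dead-time transfer matrix $P(e^{-s})$ has only the delays $1$ and $2$, and its gain is given by (15) with $\cos\omega$ in place of $\cos k\theta$. With $p=4q^D$ channels, it has at least $(p/4)^{2-\eta}$ peaks in each interval $[i\pi,(i+1)\pi]$, all of height at least an inverse polynomial in $p$.

The gain of a scalar system of order $n$ is determined by its values at $2n+1$ positive frequencies. For matrix systems, nearly $n^2$ gain values can be independent at inverse polynomial precision. This statement does not involve any particular certificate.

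**Theorem 3.** *For every $\eta\in(0,1)$ there are $c,\kappa>0$ such that, for every $n\ge1/c$, there are $M\ge cn^{2-\eta}$ frequencies $\omega_i\in(0,2)$ and numbers $\gamma_i$ with the following property. For arbitrary $t_1,\dots,t_M\in[-n^{-\kappa},n^{-\kappa}]$, some square system of order at most $n$, with at most $n$ inputs, all poles at $-1$ and norm at most one, satisfies*

$$\phi(\omega_i)=\gamma_i+t_i,\qquad i=1,\dots,M.$$

*Proof.* Choose $q,S,\varepsilon,\beta$ as before, and let $D$ be maximal with $8q^D\le n$. Then $M=S^D\ge(n/8q)^{2-\eta}$. Carry out part 2) of the preceding proof with $k=1$ and arbitrary $b_\nu\in[-1,1]$. Define $\omega_\nu$ by $\cos(2\arctan\omega_\nu)=x_\nu$. By (7) and (15),

$$\phi(\omega_\nu)^2=\gamma_\nu^2+\frac{\varepsilon^{5D/2}}{3\beta}\,b_\nu,\qquad\gamma_\nu=\Big(\frac{2\beta+c_\nu}{3\beta}\Big)^{1/2}.$$

Since all gains lie in $(0,1]$, the values $\phi(\omega_\nu)-\gamma_\nu$ can be chosen independently in $[-h,h]$, where $h=\varepsilon^{5D/2}/(6\beta)$. As $q^D\le n$, we have $h\ge n^{-\kappa}$ for a suitable $\kappa$. $\square$

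**Remark 4.** Suppose a deterministic procedure recovers $\phi$ on $(0,2)$ with error less than $n^{-\kappa}$ for all these systems, using adaptively chosen gain readings of $B$ bits each. It must distinguish the $2^M$ choices $t_i=\pm n^{-\kappa}$, and so it needs at least $cn^{2-\eta}/B$ readings in the worst case. This concerns readings of $\phi$, not of the full matrix $T(j\omega)$.

## 6. Conclusion

For systems of order $n$ and norm at most one, the guarantee of the sampling rule in [1] can be met with a number of nodes polylogarithmic in $1/\vartheta$, at the price of a quadratic dependence on $n$. When the number of channels is unrestricted, the exponent $2$ cannot be lowered, and any bound linear in $n$ must contain a power of $1/\vartheta$. The obstruction occurs for well-damped systems whose data have few digits.

These lower bounds concern grids that resolve secondary peaks, as $\Omega_{\rm opt}$ does. They do not apply to the coarser verification grid of [1], which certifies only the global maximum. Our proof gives no numerical value of $\alpha$, and the best exponent in Corollary 1(i), which lies in $(0,\frac12]$, remains open.
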